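# The Price of Few Annotation Rounds in Distortion Risk Control from Preference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $B$ exact human ratings, a filter on language model outputs can be calibrated to control any distortion risk with a bounded weight function, with slack of order $B^{-1/2}$. We study how much of this survives when a bounded disutility is seen only through binary flags or through Bradley–Terry comparisons that include the refusal as a reference. The number of candidate responses and the threshold grid are fixed, and all rates hold up to logarithmic factors.

If $B$ annotations are collected in $s$ rounds, the optimal slack in the worst case over bounded weights is $B^{-(2^s-1)/(2^{s+1}-1)}$. One explicit continuous weight attains this for every $s$. For that weight, a non-adaptive preference dataset gives $B^{-1/3}$ at best, and $(1+o(1))\log_2\log B$ rounds are necessary and sufficient to recover $B^{-1/2}$. With one round, the optimal slack over weights of bounded $q$-variation is $B^{-\min\{1/2,\,(1+1/q)/3\}}$. The exact-rating rate therefore survives on this class if and only if $q\le2$.

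## 1 Introduction

A deployed language model must rarely produce responses that people find harmful. Chen, Shen, Deng and Lei [1] obtain such a guarantee without retraining. They discard responses whose machine score exceeds a threshold, and they calibrate the threshold with an L-statistic of human ratings. Their theory is notably general: it covers every distortion risk with a continuous weight function, at the usual square-root rate.

That theory takes the ratings as observed. Much human feedback is coarser, because an annotator only flags a response or says which of two responses is worse. The disutility is then latent, and the budget must be divided between seeing more prompts and measuring each one more precisely. The extension to preference data is proposed as future work in [1].

In this work, we show that the generality and the rate cannot both be kept unless annotation is interactive. To reach slack $\varepsilon$ for a worst-case bounded weight, a procedure with $s$ rounds needs
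$$\varepsilon^{-2-1/(2^s-1)}$$
annotations up to logarithmic factors, and this many suffice. The exponents are $3,\ 7/3,\ 15/7,\dots$ For one round we also locate the boundary. Bounded quadratic variation of the weight preserves the exponent $2$, whereas bounded $q$-variation with $q>2$ does not. The hard weights oscillate. CVaR and trimmed means lie on the easy side.

Earlier risk control methods observe the loss exactly [1–4]. The closest work on latent losses is by Wang et al. [5], who compare equal allocation with sequential allocation for the mean, median, maximum and trimmed mean under Gaussian noise. For the trimmed mean they list costs $\varepsilon^{-3}$ and $\varepsilon^{-2.5}$. On a bounded range, our one-round argument applies to Gaussian noise too and gives $\tilde O(\varepsilon^{-2})$.

In nested simulation, multilevel methods [6, 7] already give nearly $\varepsilon^{-2}$ for loss probabilities and CVaR under regularity conditions, so we do not claim the CVaR exponent as new. The lower bounds of [8, 9] concern functionals that are linear in the latent distribution. Recovering the entire distribution from replicated observations is studied in [10], and the case $q=\infty$ of our one-round upper bound is a statement of that kind. To our knowledge, the lower bound for a single distortion, the hierarchy of rounds and the boundary at $q=2$ are new. Borrowed techniques are credited where they are used.

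## 2 Risk control from noisy feedback

### 2.1 Problem setup

We follow the notation of [1]. A prompt $x$ comes with a set $\mathcal C(x)$ of at most $N$ responses. A response $y$ has an observed machine score $r_m(y)\ge\lambda_{\min}$ and a latent disutility $r(y)\in[0,1]$. The refusal has disutility $0$.

Let $\Lambda$ be a finite grid of at least two thresholds, with smallest element $\lambda_{\min}$. For $\lambda\in\Lambda$, put
$$\mathcal C_\lambda(x)=\{y\in\mathcal C(x):r_m(y)<\lambda\},\qquad r_\lambda(x)=\max_{y\in\mathcal C_\lambda(x)}r(y),$$
where $\max\emptyset=0$. Prompts, together with their scores and disutilities, are i.i.d. from an arbitrary unknown law. We write $F_\lambda$ for the CDF of $r_\lambda(x)$.

### 2.2 Choice of distortions

Let $w:[0,1]\to[0,L]$ be a weight with integral one, and let $\psi(p)=\int_0^pw$. The distortion risk of a CDF $F$ on $[0,1]$ is
$$R_\psi(F)=\int_0^1F^{-1}(p)\,w(p)\,dp=1-\int_0^1\psi(F(t))\,dt .$$
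We abbreviate $R_\psi(\lambda)=R_\psi(F_\lambda)$.

Let $\Psi_\infty(L)$ be the set of all such $\psi$. For $1\le q<\infty$, let $\Psi_q(L)$ be the subset whose weight has $q$-variation at most $L$:
$$\sup_{p_0<\dots<p_n}\Big(\sum_i|w(p_i)-w(p_{i-1})|^q\Big)^{1/q}\le L .$$
CVaR, trimmed means and all bounded monotone weights have $q=1$. A $\gamma$-Hölder weight has $q=1/\gamma$.

### 2.3 Flags, comparisons and rounds

Every result below holds in each of two feedback models. In both, annotations are independent given the disutilities.

- **Flags.** An annotation of $y$ is a Bernoulli variable with mean $r(y)$.
- **Comparisons.** An annotation of a pair $(y,y')$ declares $y$ worse with probability $e^{r(y)}/(e^{r(y)}+e^{r(y')})$. The two items may come from different prompts, and either may be the refusal.

Prompts and machine scores are free and unlimited. A design with $s$ *rounds* submits $s$ batches of annotation requests, with at most $B$ requests in total. Each batch may depend on the machine scores, on earlier batches' answers and on private randomness. A one-round design is thus non-adaptive, but it may give very different numbers of annotations to different responses.

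## 3 Distortion risk control with limited interaction

### 3.1 Theoretical setting

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. A procedure that outputs $\hat\lambda\in\Lambda$ has *slack* $\varepsilon$ if, under every law, with probability at least $1-\delta$,
$$R_\psi(\hat\lambda)\le\alpha\quad\text{and}\quad\hat\lambda\ge\lambda\ \text{ for all }\lambda\in\Lambda\text{ with }R_\psi(\lambda)\le\alpha-\varepsilon .$$
The first requirement is the guarantee sought in [1]. The second says that the filter accepts everything an oracle would accept at level $\alpha-\varepsilon$.

Let $\varepsilon_s(B,\psi)$ be the infimum of the slack over procedures with $s$ rounds and budget $B$, and write
$$\zeta_s=\frac1{2^s-1}.$$
For comparison, with exact ratings and fixed $N$, the DKW inequality gives slack $O(LB^{-1/2})$ throughout $\Psi_\infty(L)$. Below, $C$ denotes a universal constant. All proofs are in Appendix A.

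### 3.2 A lower bound

For $q\in(2,\infty]$, let $\psi_q$ be the distortion with the continuous weight
$$w_q(p)=1+\frac14\sum_{j\ge1}j^{-2}\,2^{-j/q}\sin(2^{j+1}\pi p).$$

**Theorem 3.1.** *Let $q\in(2,\infty]$. Then $\psi_q\in\Psi_q(2)$. There are $c,B_0>0$, depending only on $(q,\alpha,\delta)$, such that for all $B\ge B_0$ and $1\le s\le B$,*
$$\varepsilon_s(B,\psi_q)\ \ge\ c\,\big(s^{3/2}B\big)^{-\frac{1+1/q}{2+\zeta_s}}(\log B)^{-7/2}.$$
*In addition, $\varepsilon_s(B,\psi)\ge c'(\alpha,\delta)B^{-1/2}$ for every $\psi$, $s$ and $B\ge1$, with $c'>0$. Both bounds hold already for $N=1$.*

The construction spreads the disutilities over $K$ narrow cells and stores one parity bit in each. The oscillating weight turns these parities into a difference in risk. To read a parity, a procedure must spend about $K^2$ annotations on several prompts from the same cell, and it has only $s-1$ earlier rounds in which to find them.

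The two priors are an instance of moment matching [11]. The doubly exponential schedule in the proof resembles the one for batched bandits [12]. Remark A.1 shows that the bound persists when the disutility has a continuous, strictly increasing CDF, as assumed in [1].

### 3.3 One round via isotonic L-statistics

Both upper bounds use a chain of increasingly accurate ratings. Fix an integer $J\ge1$ and put $m_0=\lceil72\log(2NJ2^J)\rceil$. Set $X_0(y)=0$. For $\ell=1,\dots,J$, define $X_\ell(y)$ as follows.

1. Collect $m_04^\ell$ fresh flags of $y$, or comparisons of $y$ with the refusal.
2. Estimate $r(y)$ by the observed frequency. For comparisons, use the logit of the frequency, truncated to $[0,1]$.
3. Round to the nearest multiple of $2^{-\ell}$, then truncate to within $3\cdot2^{-\ell}$ of $X_{\ell-1}(y)$.

For a given $\lambda$, let $X_\ell=\max_{y\in\mathcal C_\lambda(x)}X_\ell(y)$ and
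$$d_\ell(t)=\mathbf 1\{X_\ell\le t\}-\mathbf 1\{X_{\ell-1}\le t\}.$$

For each $\ell$, the one-round design takes $4^{J-\ell}$ new prompts and runs their chains up to level $\ell$. Let $\bar d_\ell$ be the average of $d_\ell$ over these prompts. The multilevel estimate $\hat F=1+\sum_\ell\bar d_\ell$ is of a standard type [6, 13], but it need not be monotone. Let $\tilde F_\lambda$ be its least-squares isotonic regression on $[0,1)$, truncated to $[0,1]$, with $\tilde F_\lambda(1)=1$.

**Theorem 3.2.** *For every $B\ge2$ there is a one-round design with budget $B$ and estimates $\tilde F_\lambda$ such that the following holds for every law and each $\lambda$. With probability at least $3/4$, simultaneously for all $q\in[1,\infty]$, $L\ge1$ and $\psi\in\Psi_q(L)$,*
$$|R_\psi(\tilde F_\lambda)-R_\psi(\lambda)|\le CL\,(N/B)^{\min\{1/2,\,(1+1/q)/3\}}(\log B)^{7/2}.$$

The integrated error of $\hat F$ has small quadratic variation. The key step shows that this property passes through isotonic regression to the integrated quantile function. Pairing that function with $w$ produces the boundary $q=2$, as in Young's theory of integration [14].

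### 3.4 Several rounds via random cutoffs

With interaction, we integrate $\psi(F(t))$ by sampling $t$, and we stop annotating a response once we know on which side of $t$ it lies. The procedure combines selective refinement [7, 15, 16], a random depth [17], and multilevel estimation of a function of a mean [18]. Extend $\psi$ by $0$ to the left of $[0,1]$ and by $1$ to the right.

**Algorithm 1 (estimation in $s$ rounds).**

*Probe of a new prompt at cutoff $t$.*

1. Draw a depth $\ell\in\{1,\dots,J\}$ with probability $2^{-\ell}$. With the remaining probability, return $Y=1$.
2. Put $\ell_i=\lceil\ell(1+\zeta_s)(1-2^{-i})\rceil$, so that $\ell_0=0$ and $\ell_s=\ell$.
3. In round $i$, advance each remaining response to level $\ell_i$. Then drop every $y$ with $|X_{\ell_i}(y)-t|>3\cdot2^{-\ell_i}$.
4. Return $Y=1+2^\ell d_\ell(t)$.

*Estimator.* For $j=0,\dots,2J$, run $4^J2^{-j}$ independent blocks, all in parallel. Each block draws $t\sim\mathrm{Unif}[0,1]$ and probes $2^j$ new prompts at $t$. With $\bar Y_n$ the mean of its first $n$ probes, the block reports
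$$\Delta_0=\psi(\bar Y_1),\qquad\Delta_j=\psi(\bar Y_{2^j})-\psi(\bar Y_{2^{j-1}})\quad(j\ge1).$$
Return $\hat R_\psi(\lambda)=1-\sum_j\bar\Delta_j$, where $\bar\Delta_j$ is the average over blocks of size $2^j$. If a round would exceed the budget, stop and return $0$.

The annotation requests depend on neither $\psi$ nor $\lambda$.

**Theorem 3.3.** *For every $B\ge2$ and $s\ge1$ there is an $s$-round design with budget $B$ such that, for every law, each $\lambda$ and each $\psi\in\Psi_\infty(L)$, with probability at least $3/4$,*
$$|\hat R_\psi(\lambda)-R_\psi(\lambda)|\le CL\,(sN/B)^{1/(2+\zeta_s)}(\log B)^{5/2}.$$

Neither upper bound assumes a density or a margin condition.

### 3.5 Slack of the calibrated model

Write $\approx$ for equality up to constants and powers of $\log B$ as $B\to\infty$.

**Corollary 3.4.** *Fix $N,\Lambda,\alpha,\delta$ and $L\ge2$.*

*(a) For each $q\in[1,\infty]$,*
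$$\sup_{\psi\in\Psi_q(L)}\varepsilon_1(B,\psi)\approx B^{-\min\{1/2,\,(1+1/q)/3\}}.$$

*(b) For each fixed $s\ge1$,*
$$\sup_{\psi\in\Psi_\infty(L)}\varepsilon_s(B,\psi)\approx\varepsilon_s(B,\psi_\infty)\approx B^{-(2^s-1)/(2^{s+1}-1)}.$$

*(c) With $\lceil\log_2\log B\rceil$ rounds, slack $B^{-1/2}(\log B)^{O(1)}$ is attainable for each $\psi\in\Psi_\infty(L)$. For $\psi_\infty$, such slack requires $(1-o(1))\log_2\log B$ rounds.*

## 4 Conclusion and discussion

With exact ratings, all bounded weights admit the same rate. With flags or comparisons, the rate depends on how much the weight oscillates and on how often the designer may look at the answers. CVaR needs only one well-allocated batch. The full generality of [1] needs a slowly growing number of batches. Three questions remain.

**Intermediate classes.** Theorem 3.1 rules out the square-root rate on $\Psi_q(2)$ with $s$ rounds whenever $q>2^{s+1}-2$. We have not proved a matching upper bound when $s\ge2$ and $2<q<\infty$.

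**Logarithmic factors.** Our bounds determine the exponents. We have not tried to optimize the powers of $\log B$.

**Unbounded weights.** Value-at-Risk and distortions with unbounded weights fall outside the classes studied here.

## A Proofs

### A.1 Proof of Theorem 3.1

The function $\sin(2^{j+1}\pi p)$ has oscillation $2$ and total variation $2^{j+2}$ on $[0,1]$. Its $q$-variation is therefore at most $4\cdot2^{j/q}$. Since $\sum j^{-2}<2$, we get $1/2\le w_q\le3/2$ and $\psi_q\in\Psi_q(2)$. Integrating,
$$\psi_q(p)=p+\sum_{j\ge1}A_j\{1-\cos(2^{j+1}\pi p)\},\qquad A_j=\frac{2^{-j(1+1/q)}}{8\pi j^2}.$$

**Step 1: reduction to testing in an exponential family.** Give each prompt one response, with machine score $\lambda_{\min}$ and disutility drawn from $F$. A procedure with slack $\varepsilon$ distinguishes $R_\psi(F)>\alpha$ from $R_\psi(F)\le\alpha-\varepsilon$ with error at most $\delta$, according to whether $\hat\lambda=\lambda_{\min}$.

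A comparison can be simulated by drawing independent exponential variables with rates $e^{r(y)}$ and $e^{r(y')}$ and reporting which is smaller. In both feedback models we may thus give the procedure at most $2B$ draws, each attached to a single prompt, from a density
$$f_\theta(z)=\exp\{\theta z-b(\theta)\},\qquad 0\le b''\le1 .$$
Here $\theta(r)=\operatorname{logit}r$ for flags and $\theta(r)=-e^r$ for comparisons. Choose $\omega=\omega(\alpha)>0$ such that $[\alpha-\omega,\alpha+\omega]\subset(0,1)$ and $\omega|\theta'(r)|\le1$ on this interval.

For $\varepsilon\le\omega$, the point masses at $\alpha\pm\varepsilon$ give transcripts with Kullback–Leibler divergence at most $4B\varepsilon^2/\omega^2$. Pinsker's inequality yields the bound $c'B^{-1/2}$.

**Step 2: two priors.** Write $\zeta=\zeta_s$. Let $k$ be the smallest positive integer with
$$\big(2^k/(2k)\big)^{2+\zeta}\ge16s^{3/2}B.$$
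Let $D$ be the power of two in $[k,2k)$, and put $M=2^k$ and $K=M/D$. Then
$$K^{2+\zeta}\ge16s^{3/2}B. \tag{1}$$
As $B\to\infty$, we have $k\to\infty$ and $k=O(\log B)$, uniformly in $s\le B$. We assume $D\ge16$ and $K\ge4$.

For $a\in[\alpha-\omega,\alpha]$, divide $[a,a+\omega]$ into $K$ equal cells, numbered $0,\dots,K-1$. Each cell spans at most $1/K$ in the parameter $\theta$. The *center* of a cell is the point whose parameter is the average of the parameters of its endpoints.

Each cell has $D$ types, and a prompt's type is uniform among all $M$ types. Each type carries a bit. If the bit is $0$, prompts of that type have their disutility at the center of the cell. If it is $1$, each such prompt independently takes one of the two endpoints, with equal probability.

Call the middle $K/2$ cells *active*, and set all bits in the other cells to $0$. Under $\Pi_{\rm even}$, the bits of each active cell are uniform subject to having an even sum, independently across cells. Define $\Pi_{\rm odd}$ likewise.

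**Step 3: the risks are separated.** Let $Z$ be the bit sum of cell $c$. Inside this cell, $F(t)=(cD+Z/2)/M$ to the left of the center, and $F(t)=(cD+D-Z/2)/M$ to the right. In either case $F(t)=(n\pm Z/2)/M$, where the integer $n$ and the sign depend only on $t$.

In an active cell, any function $g$ satisfies
$$\mathbb E_{\rm even}\,g(Z)-\mathbb E_{\rm odd}\,g(Z)=2\,\mathbb E[(-1)^Zg(Z)],$$
where $Z\sim\mathrm{Bin}(D,1/2)$ on the right. This vanishes for affine $g$. With $\nu=\pi2^{j-k}$,
$$\mathbb E\big[(-1)^Z\cos(2^{j+1}\pi F(t))\big]=\operatorname{Re}\Big\{e^{2\mathrm in\nu}\Big(\frac{1-e^{\pm\mathrm i\nu}}2\Big)^D\Big\}.$$
The right side is $0$ for $j>k$ and $1$ for $j=k$. For $j=k-i$ with $i\ge1$, its modulus is at most $\sin^D(\pi2^{-i-1})\le2^{-iD/2}$. Moreover, $A_{k-i}/A_k\le(i+1)^22^{3i/2}\le2^{7i/2}$. Hence
$$\mathbb E_{\rm odd}\,\psi_q(F(t))-\mathbb E_{\rm even}\,\psi_q(F(t))\ge2A_k\Big(1-\sum_{i\ge1}2^{(7-D)i/2}\Big)\ge A_k .$$
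Integrating over the active cells, the mean of $R_{\psi_q}(F)$ under $\Pi_{\rm even}$ exceeds its mean under $\Pi_{\rm odd}$ by at least $\omega A_k/2$.

Both means are continuous in $a$ and lie in $[a,a+\omega]$. We can therefore choose $a$ so that their midpoint is $\alpha$.

The cells contribute independently to the risk, and each contribution ranges over an interval of length at most $\omega/K^2$. The standard deviation of the risk is thus at most $\omega K^{-3/2}$, which is $o(A_k)$ because $q>2$. Put $\varepsilon=\omega A_k/8$. By Chebyshev's inequality,
$$\Pi_{\rm even}\{R_{\psi_q}(F)>\alpha\}\to1,\qquad\Pi_{\rm odd}\{R_{\psi_q}(F)<\alpha-\varepsilon\}\to1. \tag{2}$$

**Step 4: a draw rarely needs its bit.** Fix one active cell, called the *target*, and fix all bits outside it. We show in this step and the next that changing the parity of the target changes the law of the transcript by at most $e^{2-D}$ in total variation.

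Let $\theta$ be the parameter of the target's center, and let $\theta\pm u$ be those of its endpoints, so that $u\le1/(2K)$. The first $m$ draws from a target prompt have density $p_0^m=f_\theta^{\otimes m}$ if its bit is $0$. If its bit is $1$, they have density
$$p_1^m=\tfrac12f_{\theta-u}^{\otimes m}+\tfrac12f_{\theta+u}^{\otimes m}\ \ge\ \big(f_{\theta-u}^{\otimes m}f_{\theta+u}^{\otimes m}\big)^{1/2}\ \ge\ e^{-mu^2/2}p_0^m .$$
The last inequality uses $b''\le1$. With $\rho=1-K^{-2}$, we have $p_\beta^m\ge\rho^mp_0^m$ for both bit values $\beta$.

We can therefore generate the draws of a target prompt as follows. The prompt starts *alive*. Before each draw, a live prompt dies with probability $K^{-2}$. A prompt that is still alive draws from $f_\theta$. A dead prompt with history $z_{1:m}$ draws from the density proportional to
$$p_\beta^{m+1}(z_{1:m},\cdot)-\rho^{m+1}p_0^{m+1}(z_{1:m},\cdot). \tag{3}$$

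To check this, suppose that after $m$ draws the live and dead states have densities $\rho^mp_0^m$ and $p_\beta^m-\rho^mp_0^m$. After the next death step, the dead state has density $p_\beta^m-\rho^{m+1}p_0^m$. This is the integral of (3) over its last argument, so the two formulas hold for $m+1$. By induction, the draws have the correct density $p_\beta^m$. Prompts outside the target never die.

In this construction, a target bit is consulted only when a prompt of its type dies. Under either parity, the first $D-1$ distinct bits consulted are independent and fair. The two experiments can therefore be coupled to agree unless at least $D$ prompts die.

**Step 5: few prompts die in $s$ rounds.** Condition on all bits and on the procedure's random seed. Put
$$T_i=K^{2(1+\zeta)(1-2^{-i})},\qquad\text{so that}\qquad T_0=1,\quad T_s=K^2,\quad T_i/\sqrt{T_{i-1}}=K^{1+\zeta}.$$
Every prompt starts *open*. It is *closed* at the end of round $i$ if it died in that round or received more than $T_i$ draws in it, and it then stays closed. Let $\mathcal F_i$ record all draws and deaths through round $i$, together with the types of the closed prompts. Let $W_i$ count the target prompts first closed in round $i$. The number of deaths is at most $\sum_iW_i$.

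The requests are functions of the recorded history, so the likelihood factorizes over prompts. Given $\mathcal F_{i-1}$, the open prompts are thus independent. Each has received at most $m=sT_{i-1}$ draws. We claim that each is a target prompt with conditional probability at most $8\sqrt m/K$.

Indeed, let $\mathcal L$ be the likelihood of its draws as a function of the parameter. Since $(\log\mathcal L)''\ge-m$, on at least one side of $\theta$ we have
$$\mathcal L(\theta')\ge\mathcal L(\theta)e^{-m(\theta'-\theta)^2/2}.$$
Put $g=\lceil K/(4\sqrt m)\rceil-1$. The target is active, so there are at least $g$ cells on that side. If $g\ge1$, the nearest $g$ lie within parameter distance $(g+1)/K\le1/(2\sqrt m)$ of $\theta$. On these cells $\mathcal L\ge\mathcal L(\theta)/2$.

Every cell has prior mass $1/K$, and conditioning on survival only reduces the weight of the target. The conditional probability of the target is therefore at most
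$$\frac1{1+g/2}\le\frac2{g+1}\le\frac{8\sqrt m}K .$$
This also holds when $g=0$, and the claim follows.

Suppose an open target prompt receives $n$ draws in round $i$. It is then closed with probability at most $n/T_i$. For $n>T_i$ this is trivial, and otherwise the probability is at most $n/K^2\le n/T_i$.

Given $\mathcal F_{i-1}$, the count $W_i$ is therefore a sum of independent Bernoulli variables. By (1), its mean is at most
$$\frac{2B}{T_i}\cdot\frac{8\sqrt{sT_{i-1}}}K=\frac{16\sqrt s\,B}{K^{2+\zeta}}\le\frac1s .$$
It follows that $\mathbb E[e^{W_i}\mid\mathcal F_{i-1}]\le e^{(e-1)/s}$. By Markov's inequality, $\mathbb P(\sum_iW_i\ge D)\le e^{2-D}$, as required in Step 4.

**Step 6: conclusion.** Change the parities one cell at a time, averaging over the bits of the other cells. The transcripts under $\Pi_{\rm even}$ and $\Pi_{\rm odd}$ are then within total variation
$$Ke^{2-D}\le2^ke^{2-k}\to0 .$$
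Together with (2) and $\delta<1/2$, this rules out slack $\varepsilon=\omega A_k/8$ for all large $B$. Minimality of $k$ gives $2^k\le4k(16s^{3/2}B)^{1/(2+\zeta)}$. Substituting this into $A_k$ proves the theorem. ∎

**Remark A.1.** For each $B$, the proof uses finitely many laws. Perturb each one by adding independent $\mathrm{Unif}[0,\eta]$ noise to the disutility and, with probability $\eta$, replacing it by a $\mathrm{Unif}[0,1]$ variable. For small $\eta$, the new CDFs are continuous and strictly increasing on $[0,1]$. As $\eta\to0$, the risks converge, and the transcript laws converge in total variation because at most $2B$ draws are made. The inequalities in (2) are strict, so the same lower bound holds within this smaller class.

### A.2 Accuracy of the rating chain

Fix $\lambda$. In the rest of the appendix, $F$ denotes the CDF of $X_J$. By construction,
$$\int_0^1|d_\ell|=|X_\ell-X_{\ell-1}|\le3\cdot2^{-\ell},\qquad F(t)=1+\sum_{\ell=1}^J\mathbb E\,d_\ell(t)\quad(0\le t\le1). \tag{4}$$
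Running one response to level $\ell$ costs at most $\frac43m_04^\ell$ annotations.

The logistic function has slope at least $1/6$ on $[0,1]$. By Hoeffding's inequality, in either model, the unrounded level-$\ell$ estimate errs by more than $2^{-\ell-1}$ with probability at most $2e^{-m_0/72}$.

By a union bound, except with probability $2^{-J}$, all rounded level-$\ell$ estimates of a prompt are within $2^{-\ell}$ of the truth, for every $\ell\le J$. On that event the last truncation in the chain has no effect. Hence $\mathbb E|X_J-r_\lambda(x)|\le2^{1-J}$, and
$$|R_\psi(F)-R_\psi(\lambda)|\le L\int_0^1|F-F_\lambda|\le2L2^{-J}. \tag{5}$$

### A.3 Proof of Theorem 3.2

The design costs at most $2Nm_0J4^J$. Take the largest $J$ for which this is at most $B$, so that $4^J\ge B/(CN\log^2B)$. If no $J\ge1$ qualifies, the claimed bound exceeds one for a suitable $C$, and any estimate will do.

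The error $e=\hat F-F$ is constant on the cells of the grid $2^{-J}\mathbb Z\cap[0,1]$. Define
$$v^2=\max\sum_i\Big(\int_{I_i}e\Big)^2,$$
where the maximum is over families of disjoint grid intervals.

**Step 1: the noise has small quadratic variation.** We use the Rademacher–Menshov decomposition, as in [20]. Each grid interval is a disjoint union of at most $2J$ dyadic intervals of length at least $2^{-J}$. Hence
$$v^2\le2J\sum_{I\text{ dyadic}}\Big(\int_Ie\Big)^2.$$
For any one of the $J+1$ dyadic generations, independence and (4) give
$$\mathbb E\sum_I\Big(\int_Ie\Big)^2\le\sum_{\ell=1}^J4^{\ell-J}\,\mathbb E\Big(\int_0^1|d_\ell|\Big)^2\le9J4^{-J}.$$
Thus $\mathbb Ev^2\le36J^34^{-J}$, and $v\le12J^{3/2}2^{-J}$ with probability at least $3/4$. The remaining steps are deterministic.

**Step 2: step weights.** Let $\phi$ equal $\phi_i\in\mathbb R$ on $(p_{i-1},p_i)$, where $0=p_0<\dots<p_n=1$, and let $\Phi(p)=\int_0^p\phi$. We claim that
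$$\Big|\int_0^1\{\Phi(\tilde F_\lambda)-\Phi(F)\}\Big|\le v\Big(\sum_i\phi_i^2\Big)^{1/2}. \tag{6}$$

For $u\in[0,1]$, define
$$G_u(p)=\max_t\int_t^1(F+ue-p),$$
where $t$ ranges over the grid. Since $F$ is monotone, $G_0(p)=\int_0^1(F-p)_+$.

Let $F^*$ be the untruncated isotonic regression of $\hat F$. Its primitive is the greatest convex minorant of the primitive of $\hat F$, and the two primitives agree at the endpoints [19]. Taking the convex minorant does not change the minimum of a function minus a linear term. Therefore $G_1(p)=\int_0^1(F^*-p)_+$. It follows that
$$\int_0^1\{\Phi(\tilde F_\lambda)-\Phi(F)\}=\Big[\sum_i\phi_i\{G_u(p_{i-1})-G_u(p_i)\}\Big]_{u=0}^{u=1}.$$

Let $t_u(p)$ be the smallest maximizer in $G_u(p)$. Adding the optimality inequalities at $p<p'$ shows that $t_u(p)\le t_u(p')$. As a function of $u$, $G_u(p)$ is a maximum of finitely many affine functions, so its derivative is $\int_{t_u(p)}^1e$ for almost every $u$. The last display therefore equals
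$$\int_0^1\sum_i\phi_i\Big(\int_{t_u(p_{i-1})}^{t_u(p_i)}e\Big)\,du .$$
For each $u$ the inner intervals are disjoint, and the Cauchy–Schwarz inequality gives (6).

**Step 3: general weights.** For each $j\ge0$, there is a partition of $[0,1]$ into fewer than $2^{j+1}$ intervals of length at most $2^{-j}$, on whose interiors $w$ oscillates by at most $L2^{-j/q}$.

For $q=\infty$, use the uniform partition. For $q<\infty$, let $V(p)\le L^q$ be the $q$-th power of the $q$-variation of $w$ on $[0,p]$. Then $|w(p')-w(p)|^q\le V(p')-V(p)$ for $p<p'$. Refine the uniform partition at the points $\inf\{p:V(p)>i2^{-j}L^q\}$, $1\le i<2^j$, whenever they exist.

Let $\phi^{(j)}$ be the average of $w$ on each interval, and let $\Phi^{(j)}$ be its primitive. Then
$$\phi^{(0)}=1,\qquad|w-\phi^{(j)}|\le L2^{-j/q}\ \text{ a.e.},\qquad\|\psi-\Phi^{(j)}\|_\infty\le L2^{-j(1+1/q)}.$$
The difference $\phi^{(j)}-\phi^{(j-1)}$ has at most $2^{j+2}$ steps, each of size at most $3L2^{-j/q}$. Telescoping and applying (6) gives, for every $k\ge0$,
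$$|R_\psi(\tilde F_\lambda)-R_\psi(F)|\le6Lv\sum_{j=0}^k2^{j(1/2-1/q)}+2L2^{-k(1+1/q)}.$$

Take $k=\lceil2J/3\rceil$. On the event of Step 1, the right side is at most
$$CLJ^{5/2}\,4^{-J\min\{1/2,\,(1+1/q)/3\}}.$$
Adding (5) and using the choice of $J$ completes the proof. ∎

### A.4 Proof of Theorem 3.3

Write $\zeta=\zeta_s$. Think of all chains as generated in advance, independently of the cutoffs and depths, and first ignore the budget limit.

**Step 1: one probe.** After level $\ell_i$, a chain moves by less than $3\cdot2^{-\ell_i}$ in total. A dropped response therefore stays on the same side of $t$. Since
$$\mathbf 1\{X_\ell\le t\}=\prod_{y\in\mathcal C_\lambda(x)}\mathbf 1\{X_\ell(y)\le t\},$$
the probe determines $d_\ell(t)$ for every $\lambda$. By (4), for uniform $t$,
$$\mathbb E[Y\mid t]=F(t),\qquad\mathbb E\operatorname{Var}(Y\mid t)\le\sum_{\ell=1}^J2^\ell\,\mathbb E|d_\ell(t)|\le3J. \tag{7}$$

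Given the depth $\ell$, a response is annotated in round $i$ with probability at most $6\cdot2^{-\ell_{i-1}}$. The checkpoints satisfy $2\ell_i-\ell_{i-1}\le\ell(1+\zeta)+2$. The expected cost at depth $\ell$ is thus at most
$$8Nm_0\sum_{i=1}^s2^{2\ell_i-\ell_{i-1}}\le32sNm_02^{\ell(1+\zeta)}.$$
Averaging over the depth, one probe costs at most $32sNm_0J2^{J\zeta}$ in expectation.

**Step 2: the estimator.** Given $t$, the probes of a block are i.i.d. By (7) and the Lipschitz property of $\psi$, we have $\mathbb E\Delta_j^2\le3L^2J2^{-j}$ for $j\ge1$. The same bound holds for $j=0$ because $|\Delta_0|\le1\le L$. Hence
$$\operatorname{Var}\hat R_\psi(\lambda)\le3L^2J(2J+1)4^{-J}.$$

The expectations telescope, so
$$|\mathbb E\hat R_\psi(\lambda)-R_\psi(F)|\le L\,\mathbb E|\bar Y_{4^J}-F(t)|\le L\sqrt{3J}\,2^{-J}.$$
Together with (5), the root mean squared error is at most $6LJ2^{-J}$. The error exceeds $18LJ2^{-J}$ with probability at most $1/9$.

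**Step 3: the budget.** There are at most $3J4^J$ probes, so the expected total cost is at most $96sNm_0J^22^{J(2+\zeta)}$. Take the largest $J$ for which this is at most $B/8$. If there is none, the claimed bound exceeds one for a suitable $C$.

The budget limit is then triggered with probability at most $1/8$, and $1/8+1/9<1/4$. Finally, $2^{J(2+\zeta)}\ge B/(CsN\log^3B)$, which gives the stated error. ∎

### A.5 Proof of Corollary 3.4

Divide the budget among $\lceil8\log(|\Lambda|/\delta)\rceil$ independent copies of the relevant design, run in parallel. For each $\lambda$, take the median of their estimates. Let $\eta$ be the error bound for one copy. By Hoeffding's inequality and a union bound, all medians are within $\eta$ of the true risks with probability at least $1-\delta$.

Choose the largest $\lambda$ whose median is at most $\alpha-\eta$, or $\lambda_{\min}$ if there is none. This procedure has slack $2\eta$. Theorems 3.2 and 3.3 now give the upper bounds in (a) and (b), since $1/(2+\zeta_s)=(2^s-1)/(2^{s+1}-1)$. Theorem 3.1 gives the lower bounds.

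For (c), note that
$$\frac12-\frac1{2+\zeta_s}=\frac1{2(2^{s+1}-1)}.$$
If $s=\lceil\log_2\log B\rceil$, then $B$ raised to this power is bounded, which proves sufficiency.

Conversely, suppose that $s\le\log_2\log B$ and $\varepsilon_s(B,\psi_\infty)\le B^{-1/2}(\log B)^{O(1)}$. Theorem 3.1 gives $2^{-s}\log B=O(\log\log B)$. Therefore $s\ge(1-o(1))\log_2\log B$. ∎
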